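# Linear formulations of the time minimization transportation problem with non-idle phases: tight size bounds for a fixed number of phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-phase time minimization transportation problem with non-idle phases asks for an integer allocation that uses each of $p$ classes of links and has the smallest sum of phase times. Kamalahasan, Paladugu and Khurana reduce it to ordinary transportation problems by enumerating witness links. We determine how far this description can be shortened by a linear program with arbitrary auxiliary variables. For every fixed $p\ge2$, in the worst case over $n\times n$ instances, the convex hull of the epigraph of the objective needs $\Theta(n^{2p+2})$ inequalities, which is the size that witness enumeration gives. The convex hull of the non-idle allocations alone needs $\Theta(n^{p+1})$ inequalities, and this size is attained by enumerating only the origins of the witnesses. For three phases the orders are $n^8$ and $n^4$. Both lower bounds hold with unit availabilities and requirements and use no complexity assumption. They follow from a result on matchings: for fixed $q\ge1$, the polytope of perfect matchings with exactly $q$ red edges in the complete red–blue bipartite multigraph on $r+r$ vertices has extension complexity $\Theta(r^{q+2})$. The lower bounds concern exact linear descriptions, not running times.

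## 1. Introduction

The time minimization transportation problem of Hammer [1] and of Garfinkel and Rao [2] measures a shipping plan by its slowest used link. Jain, Dahiya and Verma [3] divided the links among three consecutive phases and minimized the sum of the phase times. Kamalahasan, Paladugu and Khurana [4] added the requirement that no phase be idle.

The method of [4] reserves one unit on a *witness* link in every phase but the last, and bounds the time of the last phase by a threshold. With $m$ origins, $n$ terminals and $p$ phases, this yields up to $(mn/p)^p$ auxiliary transportation problems, among which the algorithm searches. The same paper proves that non-idle feasibility is fixed-parameter tractable in $p$. It also tests two mixed integer formulations and suggests strengthening them further.

This paper asks whether the enumeration can be avoided by a better linear formulation. We study two convex sets: the hull of the non-idle allocations, and the hull that also records the total time. We find the worst-case size of their smallest linear descriptions, up to a constant factor, on square instances with fixed $p$.

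Both sets contain copies of one matching polytope. A non-idleness constraint can impose one red edge on a perfect matching. A phase time can take on the order of $n^2$ values, and it can impose two. We show that each red edge multiplies the size of every linear description by a factor of order $n$. Our contributions are the following.

1. *Upper bounds.* Witness links describe the time hull with $O((mn)^{p+1})$ inequalities. For non-idleness alone, $p\min\{m,n\}^{p-1}$ network flow problems suffice (Theorem 1).
2. *Matchings with few red edges* (the main technical result). For fixed $q\ge1$, the bipartite exact matching polytope with $q$ red edges and $r$ vertices on each side has extension complexity $\Theta(r^{q+2})$ (Theorem 2).
3. *Optimality.* For fixed $p\ge2$, both upper bounds are attained in order by $n\times n$ instances with unit margins (Theorem 3). In particular, neither hull has formulations of size $f(p)\cdot\mathrm{poly}(m,n)$.
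4. *Number of auxiliary problems.* On these instances, a family of linear subproblems of size $O(n^2)$ that represents every non-idle allocation at its own total time has $\Omega(n^{2p})$ members. This is the order of the family of [4] (Corollary 1).

The nearest earlier result is that of Jia, Svensson and Yuan [5], who adapted the proof of Rothvoss [6] to obtain the bound $2^{\Omega(r)}$ when both colors make up a constant fraction of the matching. For fixed $q$, their theorem gives no bound that grows with $r$. We use their inequalities, and Rothvoss's idea that a rectangle avoiding slack zero over-covers large slacks. Without the requirement that the matching be perfect the picture is different: matchings with $q$ edges have formulations of size $2^{O(q)}r^2\log r$ [7]. Formulations of fixed-parameter size were previously excluded for independent sets [8]. Computational hardness of sums of bottlenecks is studied in [9, 10].

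Three further ideas are borrowed. The decomposition in Lemma 3 comes from [11] and [12], the separation of low and high degrees in Lemma 2 has a precedent in [13], and Lemma 5 follows Razborov's use of sunflowers [14].

Section 2 defines the two hulls and Section 3 constructs their formulations. Section 4 proves the lower bounds, Section 5 discusses their scope, and Section 6 concludes.

## 2. Problem formulation

### 2.1. Data and notation

We use the notation of [4]. The availabilities $a_1,\dots,a_m$ and requirements $b_1,\dots,b_n$ are positive integers with equal totals. Each link $(i,j)$ has a time $t_{ij}>0$, and the links are partitioned into non-empty phases $P_1,\dots,P_p$, where $p\ge2$.

Let $\hat S$ be the set of non-negative integer matrices $X=(x_{ij})$ with these margins. Let $F_k(X)$ be the total flow on $P_k$, and let $T_k(X)$ be the largest time of a positive link of $P_k$, or zero if there is none. Put
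$$T(X)=\sum_{k=1}^pT_k(X),\qquad \hat S_{\rm NI}=\{X\in\hat S: F_k(X)\ge1,\ k=1,\dots,p\}.$$
The problem is to minimize $T$ over $\hat S_{\rm NI}$. We write $[r]=\{1,\dots,r\}$.

### 2.2. The two hulls

The *allocation hull* and the *time hull* are
$$\mathcal P_{\rm NI}=\operatorname{conv}\hat S_{\rm NI},\qquad \mathcal E_{\rm NI}=\operatorname{conv}\{(X,z):X\in\hat S_{\rm NI},\ z\ge T(X)\}.$$
Replacing $\hat S_{\rm NI}$ by $\hat S$ gives the time hull $\mathcal E$ of the model of [3].

**Definition 1.** A *formulation* of a polyhedron is a system of linear equations and inequalities whose solution set is mapped onto the polyhedron by an affine map. Its *size* is the number of inequalities. The *extension complexity* $\operatorname{xc}$ of the polyhedron is the smallest size of a formulation.

Adding equations or applying an affine map does not increase $\operatorname{xc}$. We use two standard results.

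- **(B)** If non-empty polytopes have formulations of sizes $s_1,\dots,s_N$, the convex hull of their union has one of size at most $\sum_i(s_i+1)$ [15].
- **(Y)** If a polytope has a formulation of size $s$, every matrix of slacks of valid inequalities at points of the polytope is a sum of at most $s+1$ non-negative rank-one matrices [16].

**Remark 1** (Interpretation). A formulation of $\mathcal E_{\rm NI}$ turns the minimization of total time plus any linear shipping cost into a linear program. If either mixed integer model of [4, Section 6.8] is strengthened until its relaxation is its integer hull, it yields such a formulation with at most one more inequality.

## 3. The witness formulations

**Theorem 1** (Upper bounds). *Every instance with $\hat S_{\rm NI}\ne\emptyset$ satisfies*

(a) $\operatorname{xc}(\mathcal P_{\rm NI})\le p\min\{m,n\}^{p-1}(mn+p+1)$;

(b) $\operatorname{xc}(\mathcal E_{\rm NI})\le (mn/p)^p(mn+1)+1$.

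*Proof.* (a) By symmetry assume $m\le n$. For origins $i_1,\dots,i_p$, not necessarily distinct, add to the transportation polytope the constraints
$$\sum_{j:(i_k,j)\in P_k}x_{i_kj}\ge1,\qquad k=1,\dots,p.$$
This is a network flow problem: route the Phase-$k$ flow of origin $i$ through a new node $(i,k)$, and give the arc entering $(i_k,k)$ the lower bound one. Its vertices are therefore integral and lie in $\hat S_{\rm NI}$.

Every $X\in\hat S_{\rm NI}$ lies in one of these polytopes. Since origin 1 ships in some phase, we may also require that some $i_k$ equal 1. At most $pm^{p-1}$ tuples remain, and (B) applies.

(b) For $w_k\in P_k$, $k=1,\dots,p$, replace $x_{w_k}\ge0$ by $x_{w_k}\ge1$, and set to zero the links of $P_k$ slower than $w_k$. The resulting polytope is integral and has at most $mn$ inequalities. Its integer points are non-idle and have total time $\sum_kt_{w_k}$. As in [4], every non-idle allocation lies in such a polytope, obtained by choosing a slowest positive link in each phase.

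Append $\sum_kt_{w_k}$ as a last coordinate, apply (B), and use one inequality to let that coordinate increase. There are $\prod_k|P_k|\le(mn/p)^p$ tuples. ∎

**Remark 2** (Restricted feasibility). The proof of (a) remains valid when some links are forbidden. Thus $p\min\{m,n\}^{p-1}$ flow computations decide whether a given link set supports a non-idle allocation. For three phases, the method of [4, Section 7.1] examines up to $(mn)^2/9$ witness pairs for this task.

## 4. Theoretical analysis

### 4.1. Perfect matchings with $q$ red edges

Fix $q\ge1$. Let $U$ and $V$ be disjoint sets of $r$ vertices, and join every $u\in U$ to every $v\in V$ by one red and one blue edge. Let $\mathcal M$ be the set of perfect matchings with exactly $q$ red edges, and let $\mathrm{EM}(r,q)$ be the convex hull of their incidence vectors.

In Sections 4.1–4.4, $r$ is sufficiently large. All asymptotic estimates are uniform, with constants depending only on $q$. We set
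$$d=q+4,\qquad L=4d+3,\qquad \gamma=\frac1{40(L+q+5)},\qquad K=\frac{2d}{\gamma}.$$

Let $\Sigma$ be the set of labelings $\sigma:U\cup V\to\{0,1\}$ with $\lfloor r/2\rfloor$ ones on $U$ and $\lfloor r/2\rfloor+q-1$ ones on $V$. An edge $uv$ is *rising*, *level* or *falling* according as $\sigma(v)-\sigma(u)$ is $1$, $0$ or $-1$. In a perfect matching, the rising edges outnumber the falling edges by $q-1$. Define
$$\Delta(\sigma,M)=\#\{\text{rising blue edges of }M\}-\#\{\text{falling red edges of }M\}.$$

If $M\in\mathcal M$ has $i\ge1$ falling red edges, it has at least $q-1+i$ rising edges. At most $q-i$ of these are red, so at least $2i-1\ge i$ are blue. Hence $0\le\Delta\le r$, and $\Delta$ is a matrix of slacks of valid inequalities for $\mathrm{EM}(r,q)$. On this polytope they are equivalent to labeling inequalities of [5].

Let $\Omega_{ij}$ be the set of pairs $(\sigma,M)\in\Sigma\times\mathcal M$ with $i$ falling red edges, $q-i$ rising red edges and $j$ rising blue edges. We use only the following four classes.

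| Class | Falling red | Rising blue | Falling blue | $\Delta$ |
|---|---|---|---|---|
| $\Omega_{00}$ | 0 | 0 | 1 | 0 |
| $\Omega_{11}$ | 1 | 1 | 0 | 0 |
| $\Omega_{01}$ | 0 | 1 | 2 | 1 |
| $\Omega_{02}$ | 0 | 2 | 3 | 2 |

We write $\mu_{ij}$ and $\mathbb E_{ij}$ for the uniform measure on $\Omega_{ij}$ and its expectation. By symmetry, $M$ is uniform on $\mathcal M$ under each $\mu_{ij}$. Probabilities and expectations without a class subscript refer to a uniform $\sigma\in\Sigma$ or a uniform $M\in\mathcal M$.

A *partial matching* is a subset of a member of $\mathcal M$. Conditioning on a partial matching $W$ means conditioning on $M\supseteq W$. Conditioning on a labeling $\lambda$ of some vertices means conditioning on $\sigma$ extending $\lambda$.

### 4.2. Two estimates for random permutations

Let $s=r-O(1)$. We consider two kinds of random vector $\xi$:

1. a uniform permutation of $[s]$, whose entries range over $\omega=s$ symbols;
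2. a uniform 0/1 labeling of two disjoint $s$-sets, with a prescribed number $s/2+O(1)$ of ones in each, so that $\omega=2$.

For any $\ell\le r^{2/5}$ coordinates and any attainable values on them,
$$\Pr[\xi\text{ takes these values}]=(1+o(1))\,\omega^{-\ell},\tag{1}$$
because the probability is a product of $\ell$ factors $(1+O(\ell/r))/\omega$.

**Lemma 1** (Sampling). *Let $\ell=O(1)$. Let $J$ be a uniform set of $\ell$ coordinates in the first case, and of $\ell$ coordinates from each side in the second. If $0\le\varphi(\xi)\le1$ and $\alpha\ge\max\{\mathbb E\varphi,r^{-d}\}$, then*
$$\mathbb E_J\,\mathbb E_\xi\big|\mathbb E[\varphi\mid\xi_J]-\mathbb E\varphi\big|\le r^{-1/7}\alpha .$$

*Proof.* If $\mathbb E\varphi\le\alpha/r$, the left side is at most $2\alpha/r$. Otherwise let $\nu$ be the law of $\xi$ reweighted by the density $\varphi/\mathbb E\varphi\le r^{d+1}$.

Choose $N=\lceil r^{1/3}\rceil$ pairwise disjoint random sets $J_1,\dots,J_N$, each distributed as $J$. By (1), every value of $(\xi_{J_1},\dots,\xi_{J_N})$ has $\nu$-probability at most $2r^{d+1}\omega^{-N|J|}$. Subadditivity of the entropy $\mathrm H_\nu$ gives
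$$\sum_{i=1}^N\big(|J|\ln\omega-\mathrm H_\nu(\xi_{J_i})\big)\le\ln(2r^{d+1}).$$
Each summand is a relative entropy with respect to the uniform law on all $\omega^{|J|}$ strings. By the inequalities of Pinsker and Jensen, the $\nu$-law of $\xi_J$ has mean $\ell_1$-distance $O(r^{-1/6}\sqrt{\log r})$ from that uniform law.

Taking $\varphi=1$ gives the same bound for the original law of $\xi_J$. The quantity in the lemma equals $\mathbb E\varphi$ times the mean $\ell_1$-distance between these two laws of $\xi_J$, so the triangle inequality finishes the proof. ∎

We need two facts about functions on the $h$-subsets of $[s]$. Norms are taken with respect to the uniform probability measure.

- **(S1)** These functions form an orthogonal sum $\mathcal V_0\oplus\dots\oplus\mathcal V_{\min\{h,s-h\}}$. The symmetric group acts on $\mathcal V_i$ by the irreducible representation $\rho_i$ of shape $(s-i,i)$, whose dimension is $D_i=\binom si-\binom s{i-1}$. The space $\mathcal V_0\oplus\dots\oplus\mathcal V_i$ consists of the polynomials of degree at most $i$ in the incidence vector [17, 18].
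- **(S2)** For fixed $L$ and $c\ge2$, and $s/3\le h\le2s/3$, every polynomial $\psi$ of degree at most $L$ satisfies $\|\psi\|_c=O(\|\psi\|_2)$. This hypercontractive inequality follows from the logarithmic Sobolev inequality of Lee and Yau [19]; see also [18].

By Minkowski's inequality, (S2) extends to functions of two independent $h$-subsets that have degree at most $L$ in each argument.

**Lemma 2** (Mixing). *Let $h=s/2+O(1)$. Let $Y,Y'$ be uniform $h$-subsets of $[s]$ and let $\pi$ be a uniform permutation, all independent. Let $f(Y,Y')$ and $g(\pi)$ take values in $[0,1]$. Suppose that $\alpha,\beta\ge r^{-d}$, that $\mathbb Ef\le\alpha$, and that the conditional mean of $g$ given any $L$ values of $\pi$ is at most $\beta$. Then*
$$\big|\mathbb E[f(Y,\pi Y)g(\pi)]-\mathbb Ef\cdot\mathbb Eg\big|\le r^{-1/20}\alpha\beta .$$

*Proof.* For $j$-subsets $Y,Y'$ put $G_j(Y,Y')=\mathbb E[g\mid\pi Y=Y']$. The first expectation in the lemma is $\mathbb E[fG_h]$.

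The matrix $G_j/\binom sj$ is the mean of $g(\pi)$ times the permutation matrix of $\pi$ on $j$-subsets. It is therefore block diagonal for (S1). Thus $G_j=\sum_iG_j^{(i)}$ with $G_j^{(i)}\in\mathcal V_i\otimes\mathcal V_i$ and $G_j^{(0)}=\mathbb Eg$. The norm $e_i=\|G_j^{(i)}\|_2$ is the Frobenius norm of $\mathbb E[g(\pi)\rho_i(\pi)]$, so it does not depend on $j$. Write
$$G_h=\mathbb Eg+G^{\rm low}+G^{\rm high},$$
where the last two terms collect $1\le i\le L$ and $i>L$, respectively.

*High degrees.* Plancherel's identity gives $\sum_iD_ie_i^2\le\mathbb Eg^2\le1$. For $L<i\le s/2$,
$$D_i=\binom si\frac{s-2i+1}{s-i+1}\ge\frac1s\binom s{L+1}\ge r^{L-1}.$$
Hence $|\mathbb E[fG^{\rm high}]|\le\|G^{\rm high}\|_2\le r^{-2d-1}\le\alpha\beta/r$.

*Low degrees.* We have $\|G^{\rm low}\|_2^2=e_1^2+\dots+e_L^2=\operatorname{Var}G_L$. Let $J$ be a uniform $L$-subset, and let $\pi_J$ be the restriction of $\pi$ to $J$. This restriction determines the set $\pi J$, and both $\mathbb E[g\mid\pi_J]$ and $\mathbb Eg$ lie in $[0,\beta]$. Jensen's inequality and Lemma 1 give
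$$\operatorname{Var}G_L\le\mathbb E_J\mathbb E_\pi\big(\mathbb E[g\mid\pi_J]-\mathbb Eg\big)^2\le r^{-1/7}\beta^2 .$$
By Hölder's inequality with exponent $c=100d$, and by (S2),
$$|\mathbb E[fG^{\rm low}]|\le\alpha^{1-1/c}\|G^{\rm low}\|_c=O(r^{1/100-1/14}\alpha\beta).$$
Since $1/14-1/100>1/20$, the lemma follows. ∎

### 4.3. Pieces and sensitive vertices

A *piece* is a pair $(W,B)$, where $W$ is a partial matching with at most $d/\gamma$ edges and $B\subseteq\mathcal M$ is a set of matchings containing $W$, such that
$$\Pr[B\mid W]\ge r^{-d},\qquad \Pr[B\mid W']\le r^{\gamma|W'\setminus W|}\Pr[B\mid W]\tag{2}$$
for all partial matchings $W'\supseteq W$. In particular, $W$ covers at most $K$ vertices.

**Lemma 3.** *Every subset of $\mathcal M$ is a disjoint union of the sets $B$ of some pieces and a remainder of probability less than $r^{-d}$.*

*Proof.* While the remaining set $B_0$ has probability at least $r^{-d}$, choose $W$ maximizing $r^{-\gamma|W|}\Pr[B_0\mid W]$, and remove $B=\{M\in B_0:M\supseteq W\}$. The maximum is at least $r^{-d}$, as $W=\emptyset$ shows. This gives $|W|\le d/\gamma$ and the first part of (2). Maximality gives the second. ∎

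For a labeling $\lambda$ of the vertices of $W$, the *cell* $C(W,\lambda)$ consists of the pairs $(\sigma,M)$ in which $\sigma$ extends $\lambda$ and $M\supseteq W$. Since $|W|=O(1)$, the cell meets $\Omega_{ij}$ exactly when, under $\lambda$, no red edge of $W$ is level and $W$ has no more rising or falling edges of either color than the class prescribes.

In that case $M$ is uniform among the matchings containing $W$ under $\mu_{ij}(\cdot\mid C(W,\lambda))$. Indeed, the permutations of $U$ and $V$ that fix the vertices of $W$ preserve this measure and act transitively on those matchings.

**Lemma 4.** *Let $(W,B)$ be a piece, and let $C=C(W,\lambda)$ meet $\Omega_{ij}$. Let $f:\Sigma\to[0,1]$. Let $g$ vanish outside $B$ and take positive values on $B$ that lie within a factor two of each other. With $\alpha=\max\{\mathbb E[f\mid\lambda],r^{-d}\}$,*
$$\big|\mathbb E_{ij}[fg\mid C]-\mathbb E[f\mid\lambda]\,\mathbb E[g\mid W]\big|=O(r^{-1/40})\,\alpha\,\mathbb E[g\mid W].$$

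*Proof.* Scale $g$ so that $1/2\le g\le1$ on $B$, and put $\beta=r^{1/40}\Pr[B\mid W]$. Then $r^{-d}\le\beta\le2r^{1/40}\mathbb E[g\mid W]$. By (2), $\mathbb E[g\mid W']\le\beta$ whenever $W'$ extends $W$ by at most $L+q+5$ edges.

For $(\sigma,M)\in C\cap\Omega_{ij}$, let $H$ be the set of non-level edges of $M\setminus W$. Let $J$ be its vertex set, and let $\eta$ be the restriction of $\sigma$ to $J$. The size of $H$ is determined by the cell and the class, and it is at most $q+5$. All red edges lie in $W\cup H$.

Condition on $(H,\eta)$. On the remaining $s=r-|W|-|H|$ vertices of each side, $M$ is a uniform blue bijection $\pi$. The ones of $\sigma$ there form a pair $(Y,\pi Y)$, where $Y$ is an independent uniform set of a fixed size $s/2+O(1)$. For a uniform $\sigma\in\Sigma$ extending $\lambda\cup\eta$, they instead form two independent uniform sets of that size. By (1), $\mathbb E[f\mid\lambda\cup\eta]=O(\alpha)$. Lemma 2 therefore gives
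$$\mathbb E_{ij}[fg\mid C,H,\eta]=\mathbb E[f\mid\lambda\cup\eta]\;\mathbb E[g\mid W\cup H]+O(r^{-1/20}\alpha\beta).$$

Now average over $(H,\eta)$. By symmetry, $J$ is a uniform set of $|H|$ vertices from each side outside $W$. Given $\lambda$, every labeling of $J$ has probability $\Omega(1)$, by (1). Lemma 1 then shows that $|\mathbb E[f\mid\lambda\cup\eta]-\mathbb E[f\mid\lambda]|$ has mean $O(r^{-1/7}\alpha)$. The factor $\mathbb E[g\mid W\cup H]$ is at most $\beta$ and has mean $\mathbb E_{ij}[g\mid C]=\mathbb E[g\mid W]$. The total error is $O(r^{-1/20}\alpha\beta)$, as required. ∎

The next lemma shows that there are few vertices at which a change of labels can almost exclude a given set of labelings.

**Lemma 5** (Sensitive vertices). *Let $A\subseteq\Sigma$ and $r^{1-d}\le\theta\le1/2$. There is a set $Z_\theta$ of $O(\log^K(1/\theta))$ vertices with the following property. If $\lambda$ and $\lambda'$ label the same set of at most $K$ vertices, $\Pr[A\mid\lambda]\ge\theta$ and $\Pr[A\mid\lambda']\le r^{-d}$, then $\lambda$ and $\lambda'$ differ at a vertex of $Z_\theta$.*

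*Proof.* Put $\varepsilon=2^{-K-3}$. Call a labeling $\kappa$ of $j\le K$ vertices *light* if $\Pr[A\mid\kappa]\le\theta\varepsilon^{j+1}$. Call it *minimal* if it is light and no proper restriction of it is light. Let $Z_\theta$ be the union of the domains of the minimal labelings.

Since $r^{-d}\le\theta/r$, the labeling $\lambda'$ is light, so it has a minimal restriction $\kappa$. If $\lambda$ also extended $\kappa$, then (1) would give $\Pr[A\mid\lambda]\le2^{K+1}\Pr[A\mid\kappa]<\theta$. Hence $\lambda$ and $\lambda'$ differ on $Z_\theta$.

To bound $|Z_\theta|$, choose an integer $N=O(\log(1/\theta))$ with $2e^{-\varepsilon N}\le\theta\varepsilon^{K+1}$. It suffices to show that, for $1\le j\le K$, at most $j!(2^KN)^j$ sets of size $j$ are domains of minimal labelings.

Suppose there are more. By the sunflower lemma [20], $2^KN$ of them have all pairwise intersections equal to one core, of size $j_0<j$. Choose a minimal labeling on each. Some $N$ of these, say $\kappa_1,\dots,\kappa_N$, have the same restriction $\kappa_0$ to the core.

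Let $\chi(\sigma)$ be the number of $\kappa_i$, $i\ge1$, that $\sigma$ extends, and put $\delta=2^{j_0-j}$. Only $O(\log r)$ vertices are involved. By (1), given $\kappa_0$, every event determined by their labels is at most twice as likely as it would be with independent fair labels. With such labels, $\chi$ is binomial with parameters $N$ and $\delta$. Chernoff's bound gives
$$\Pr[\chi<N\delta/2\mid\kappa_0]\le2e^{-N\delta/8}\le\theta\varepsilon^{j+1}.$$
Moreover,
$$\Pr[\sigma\in A,\ \chi\ge N\delta/2\mid\kappa_0]\le\frac2{N\delta}\sum_{i=1}^N\Pr[\kappa_i\mid\kappa_0]\Pr[A\mid\kappa_i]\le4\theta\varepsilon^{j+1}.$$
Thus $\Pr[A\mid\kappa_0]\le5\theta\varepsilon^{j+1}\le\theta\varepsilon^{j_0+1}$. So $\kappa_0$ is light, contradicting the minimality of $\kappa_1$. ∎

### 4.4. The lower bound for matchings

The slack doubles from $\Omega_{01}$ to $\Omega_{02}$. We show that a rank-one term grows by a larger factor, apart from a small error.

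**Proposition 1.** *If $f,g\ge0$ and $f(\sigma)g(M)\le\Delta(\sigma,M)$ for all $(\sigma,M)$, then*
$$\mathbb E_{02}[fg]\ge\tfrac52\,\mathbb E_{01}[fg]-O(r^{-q-2}).$$

*Proof.* We may assume $\max f=1$, so that $g\le r$. Let $A=\{\sigma:f(\sigma)>0\}$. Split $\{M:g(M)>r^{1-d}\}$ into $O(\log r)$ sets on each of which $g$ varies by a factor of at most two, and apply Lemma 3 to each set. Since $fg\le1$ on $\Omega_{01}$, the matchings that lie in no piece contribute at most $r^{1-d}+O(r^{-d}\log r)$ to $\mathbb E_{01}[fg]$.

A piece $(W,B)$ and a labeling $\lambda$ of the vertices of $W$ define a *block*
$$R=\{\sigma:\sigma\text{ extends }\lambda\}\times B\ \subseteq\ C=C(W,\lambda).$$
The blocks are pairwise disjoint, and $\mu_{01}(R)=\mu_{01}(C)\Pr[B\mid W]$.

We need only consider blocks whose cell meets $\Omega_{01}$. Under $\lambda$, the red edges of $W$ are then rising, and $W$ has $x\le1$ rising blue edges and $y\le2$ falling blue edges. There are three cases.

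*Case 1: $\mathbb E[f\mid\lambda]\le2r^{1-d}$.* Lemma 4, applied to $f$ and $g\mathbf 1_B$, gives $\mathbb E_{01}[fg\mathbf 1_R]\le3r^{2-d}\mu_{01}(R)$. These blocks contribute at most $3r^{-q-2}$ in total.

*Case 2: $\mathbb E[f\mid\lambda]>2r^{1-d}$ and $x+y\ge2$.* Given $M$, the measure $\mu_{0j}$ distributes fixed numbers of edge types uniformly over the blue edges. There are $j$ rising edges, $j+1$ falling edges, and $r/2+O(1)$ level edges with each label. If $W$ has $\ell$ level edges, then
$$\mu_{0j}(C)=(1+o(1))\Pr[M\supseteq W]\;(j)_x\,(j+1)_y\;r^{-x-y}\,2^{-\ell},$$
where $(j)_x$ is the falling factorial.

For $(x,y)=(0,2),(1,1),(1,2)$, the ratio $\mu_{02}(C)/\mu_{01}(C)$ therefore tends to $3,3,6$, respectively. By Lemma 4, the conditional means of $fg\mathbf 1_B$ on $C$ under the two measures have ratio $1+o(1)$. Hence
$$\mathbb E_{02}[fg\mathbf 1_R]\ge\tfrac52\,\mathbb E_{01}[fg\mathbf 1_R].\tag{3}$$

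*Case 3: $\mathbb E[f\mid\lambda]>2r^{1-d}$ and $x+y\le1$.* We first note that, for every labeling $\lambda'$ of the vertices of $W$,
$$C(W,\lambda')\text{ meets }\Omega_{00}\cup\Omega_{11}\quad\Longrightarrow\quad\Pr[A\mid\lambda']<r^{-d}.\tag{4}$$
Otherwise Lemma 4, applied to $\mathbf 1_A$ and $\mathbf 1_B$, would give a pair in $A\times B$ with $\Delta=0$, although $fg>0$ there.

Since $\Pr[A\mid\lambda]\ge\mathbb E[f\mid\lambda]>2r^{1-d}$, the cell $C$ meets neither of these two classes. If $x=0$, it would meet $\Omega_{00}$, so $(x,y)=(1,0)$. If $W$ had fewer than $q$ red edges, it would meet $\Omega_{11}$, so $W$ has $q$ red edges.

Let $\theta$ be the power of two with $\theta<\Pr[A\mid\lambda]\le2\theta$. Then $r^{1-d}<\theta\le1/2$. Consider two kinds of change to $\lambda$:

- Changing both labels of one red edge gives a cell that meets $\Omega_{11}$.
- Changing either one of the labels of the rising blue edge gives a cell that meets $\Omega_{00}$.

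By (4) and Lemma 5, every red edge of $W$ has an end in $Z_\theta$, and both ends of the rising blue edge lie in $Z_\theta$.

Let $\Gamma_\theta\subseteq\Omega_{01}$ be the event that the red edges and the rising blue edge of $M$ are placed in this way. We have shown that $R\cap\Omega_{01}\subseteq\Gamma_\theta$. Under $\mu_{01}$ these $q+1$ disjoint edges are placed uniformly, so
$$\mu_{01}(\Gamma_\theta)=O\big((|Z_\theta|/r)^{q+2}\big).$$
Since $fg\le1$ on $\Omega_{01}$, Lemma 4 also gives
$$\mathbb E_{01}[fg\mathbf 1_R]\le\mu_{01}\big(R\cap(A\times B)\big)\le3\theta\,\mu_{01}(R).$$
The blocks are disjoint, and $Z_\theta$ depends only on $A$ and $\theta$. The total contribution of Case 3 is therefore at most
$$\sum_\theta3\theta\,\mu_{01}(\Gamma_\theta)=O(r^{-q-2})\sum_{i\ge1}2^{-i}\,i^{K(q+2)}=O(r^{-q-2}).$$

Thus the blocks of Case 2 carry all but $O(r^{-q-2})$ of $\mathbb E_{01}[fg]$. Summing (3) over them proves the proposition. ∎

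**Theorem 2.** *For every fixed $q\ge1$, $\operatorname{xc}(\mathrm{EM}(r,q))=\Theta(r^{q+2})$.*

*Proof.* Fixing the $q$ vertices of $U$ that are covered by red edges leaves an assignment polytope with $r^2$ inequalities. By (B), the extension complexity is at most $\binom rq(r^2+1)$.

Conversely, suppose that $\Delta$ is a sum of $N$ non-negative rank-one matrices. Summing Proposition 1 over them gives
$$2=\mathbb E_{02}\Delta\ge\tfrac52\,\mathbb E_{01}\Delta-O(Nr^{-q-2})=\tfrac52-O(Nr^{-q-2}).$$
Hence $N=\Omega(r^{q+2})$, and (Y) applies. ∎

### 4.5. Worst-case transportation instances

**Theorem 3** (Lower bounds). *Fix $p\ge2$. For every sufficiently large $n$:*

(a) *some $n\times n$ instance with unit margins has $\operatorname{xc}(\mathcal P_{\rm NI})=\Omega(n^{p+1})$;*

(b) *some $n\times n$ instance with unit margins and integer times at most $n^2$ has $\operatorname{xc}(\mathcal E')=\Omega(n^{2p+2})$ for every polyhedron $\mathcal E'$ with $\mathcal E_{\rm NI}\subseteq\mathcal E'\subseteq\mathcal E$.*

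*Proof.* Both instances have origins $u_i,u_i^c$ and terminals $v_i,\bar u_i^c$, for $i\in[r]$ and $c\in[q]$. We designate certain links as *listed*. In both instances these include all links
$$(u_i,v_j),\qquad(u_i^c,v_j),\qquad(u_i^c,\bar u_i^c).$$
To reach size exactly $n$, we add origin–terminal pairs, each joined by one listed link.

Define a linear map $\Phi$ by giving the blue edge $ij$ the value $x(u_i,v_j)$ and the red edge $ij$ the value $\sum_cx(u_i^c,v_j)$. In each part we add equations to the polyhedron so that $\Phi$ maps the result onto $\mathrm{EM}(r,q)$. Theorem 2 then gives the bound.

(a) Take $q=p-1$ and $r=\lfloor n/p\rfloor$, and also list the links $(u_i,\bar u_i^c)$. For $c\le q$, let $P_c$ consist of the links $(u_i^c,v_j)$. All other links form $P_p$.

Consider the face of $\mathcal P_{\rm NI}$ on which unlisted links carry nothing and $F_1=\dots=F_q=1$. It is the convex hull of its integer points. At such a point, $u_i^c$ ships to some $v_j$ exactly when $u_i$ serves $\bar u_i^c$. Hence exactly one of $u_i,u_i^1,\dots,u_i^q$ ships to the terminals $v_j$, and the image under $\Phi$ is a member of $\mathcal M$.

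Conversely, every member of $\mathcal M$ arises by assigning its red edges to the phases $1,\dots,q$ in any order. Phase $p$ is used because it serves the terminals $\bar u_i^c$. The face therefore maps onto $\mathrm{EM}(r,p-1)$.

(b) Take $q=2p$ and $r=\lfloor n/(6p+1)\rfloor$. For each $c\in[q]$, add origins $w_j^c$ and terminals $\bar w_j^c$, $j\in[r]$, together with $r-1$ spare origins and $r-1$ spare terminals. Before padding, each side has $r+q(3r-1)\le n$ nodes. For each $c$, list the following links:

- all links from its spare origins to the terminals $\bar w_j^c$;
- all links from the origins $w_j^c$ to its spare terminals;
- the *timed* links $(u_i,\bar w_j^c)$ and $(w_j^c,\bar u_i^c)$, both said to have index $(c,i,j)$.

For $k\in[p]$, put the timed links of index $(2k-1,i,j)$ or $(2k,j,i)$ in Phase $k$, with time $ri+j$. Every other link has time 1 and lies in Phase 1.

Let $X\in\hat S$ use only listed links. For each $c$, the spare origins leave exactly one terminal $\bar w_j^c$ to be served by some $u_i$. The spare terminals leave exactly one origin $w_j^c$ to serve some $\bar u_i^c$. So $X$ uses exactly four timed links in each phase and is non-idle. A maximum is at least an average, and therefore
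$$T(X)\ge\Lambda(X):=\frac14\sum_{e\text{ timed}}t_ex_e.\tag{5}$$
Equality holds exactly when the four times in each phase agree.

Intersect $\mathcal E'$ with the equations $z=\Lambda(X)$ and $x_e=0$ for all unlisted $e$. For $\mathcal E'=\mathcal E$, the result is the convex hull of the points $(X,T(X))$ with $X$ supported on listed links and equality in (5). These allocations are non-idle, so the result is the same for every permitted $\mathcal E'$.

The time $ri+j$ determines $(i,j)$. Equality in (5) thus forces, for each $c$, the two used timed links to have a common index $(c,i_c,j_c)$. Origin $u_{i_c}$ then serves $\bar w^c_{j_c}$, and $u^c_{i_c}$ ships to some $v_j$ in its place. Every other $u_i^c$ serves $\bar u_i^c$. The indices $i_c$ are distinct because each $u_i$ has only one unit. Hence $\Phi(X)$ is a perfect matching with exactly $2p$ red edges.

Conversely, let such a matching have red edges at $i_1,\dots,i_{2p}$. In Phase $k$, use the four timed links of indices $(2k-1,i_{2k-1},i_{2k})$ and $(2k,i_{2k},i_{2k-1})$. All four have time $ri_{2k-1}+i_{2k}$. Complete the allocation with the matching edges, the remaining links $(u_i^c,\bar u_i^c)$, the spare nodes and the padding. This gives a preimage with equality in (5). The intersection therefore maps onto $\mathrm{EM}(r,2p)$. ∎

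## 5. Discussion

### 5.1. Relation to the two-witness reduction

Consider a family of pairs $(R_i,z_i)$, where each $R_i$ is a non-empty polytope whose vertices lie in $\hat S$ and have total time at most $z_i$. Call the family a *complete reduction* if every $X\in\hat S_{\rm NI}$ lies in some $R_i$ with $z_i=T(X)$.

The feasible auxiliary problems of [4, Theorem 1 and Proposition 4], with the reserved units restored, form a complete reduction. The value attached to each is the sum of its witness times and its threshold. There are at most $(mn/p)^p$ members, each with at most $mn$ inequalities.

**Corollary 1.** *Fix $p\ge2$, and consider families of polytopes that each have extension complexity $O(n^2)$.*

(a) *On the instances of Theorem 3(a), a family that covers $\hat S_{\rm NI}$ and has all its vertices in $\hat S_{\rm NI}$ has $\Omega(n^{p-1})$ members.*

(b) *On the instances of Theorem 3(b), a complete reduction has $\Omega(n^{2p})$ members.*

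*Proof.* In (a), the convex hull of the union is $\mathcal P_{\rm NI}$. In (b), take the convex hull of the sets $R_i\times\{z_i\}$ and let the last coordinate increase. This gives a polyhedron between $\mathcal E_{\rm NI}$ and $\mathcal E$. In both cases, by (B), a family with $N$ members yields a formulation of size $O(Nn^2)$. Theorem 3 gives the bounds. ∎

For three phases on square instances, the family of [4], indexed by two witnesses and a threshold, thus has the optimal worst-case order $(mn)^3$. For non-idleness alone, the order $(mn)^2$ of the number of witness pairs can be lowered to $mn$, and no further.

### 5.2. Limitations and extensions

The lower bounds apply to exact linear descriptions of the whole hull. They do not bound the time needed to find one optimal allocation, since an algorithm may skip members of a reduction, as the binary search of [4] does. Nor do they exclude small relaxations that are useful without being exact.

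The constants depend on $p$, and we have not determined the worst-case order when $m$ and $n$ have different orders of magnitude. Our proof also does not cover semidefinite formulations, for which an exponential bound on the general matching polytope has recently been announced [21].

## 6. Conclusions

For a fixed number $p\ge2$ of phases and $n\times n$ instances, the worst-case extension complexity is $\Theta(n^{p+1})$ for the non-idle allocations and $\Theta(n^{2p+2})$ once the total time is included. Enumerating witness origins attains the first order, and enumerating witness links attains the second. Auxiliary variables and additional valid inequalities can improve either worst-case size by at most a factor depending on $p$, even though non-idle feasibility is fixed-parameter tractable.
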